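# Label quality after worker elimination: an exact worst-case analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Crowdsourcing systems often eliminate the workers who rarely agree with the majority vote. This changes the majority vote, and with it the standard by which the remaining workers are judged. In this paper, we determine how much label quality can be lost through this feedback. Suppose that on every task a random worker is correct with probability at least $\xi>1/2$, and that a worker may be eliminated when her/his agreement with the current majority is at most $\theta$. For every $\xi$ and $\theta$, we find the exact worst-case label error rate in the limit of many votes per task. For $\theta=1/2$, it vanishes if and only if $\xi\geqslant 3/4$ and equals one if and only if $\xi\leqslant 3/5$. For small $\theta$, it grows like $\theta\log_2\frac{1}{2\xi-1}$, whereas elimination based on ground-truth labels keeps it below $2\theta$. We also determine the worst cases of the conservative and aggressive conditions of Wang and Zhou. The former degrades continuously between $\xi=3/4$ and $\xi=3/5$, and the latter jumps from zero to one at $\xi=5/6$.

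**Keywords** crowdsourcing, majority voting, label quality, worker elimination, worst-case analysis

## 1 Introduction

Labels for machine learning are often collected from a crowd of inexpensive workers. Single workers make mistakes, so each task is given to several of them and their answers are combined by majority voting [1,2]. The inferred labels are then also used to evaluate the workers. Those who seldom agree with them are eliminated, and the remaining workers label the later tasks.

Elimination is meant to improve the labels. However, a worker who is poor on average may be needed on some tasks. Once she/he is gone, these tasks receive wrong labels, and the workers who still answer them correctly begin to look unreliable.

For example, take two tasks and eleven workers. Four workers are correct on both tasks, two only on the first, two only on the second, and three on neither. Both majority labels are correct. The two workers who are correct only on the first task agree with half of the labels, and eliminating them makes the first label wrong. Now the four perfect workers agree with half of the labels, and eliminating them makes both labels wrong.

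### 1.1 Prior work

Wang and Zhou [3] proved that the error rate of majority voting decays exponentially in the number of votes, even when the quality of a worker depends on the task. They also defined the pseudo-sensitivity and pseudo-specificity of a worker with respect to the inferred labels and gave two conditions for elimination. With high probability, the conservative condition removes only workers of accuracy at most $1/2$, and the aggressive condition removes all such workers. Both guarantees require a bound on the error rate of the inferred labels. They did not study whether this bound still holds after the elimination.

Dekel and Shamir [4] analyzed one round of pruning when each task has a single label. Raykar and Yu [5] alternated between eliminating spammers and inferring labels in the two-coin model. Jagabathula et al. [6] filtered adversarial workers by penalizing disagreements. Li and Yu [7] proposed iterative weighted majority voting and bounded the error of its one-step version in the Dawid–Skene model. Meir et al. [8] gave model-free bounds for separating good and bad workers by their average distance from the others. On the negative side, Gao and Zhou [9] gave an example with two types of tasks on which majority voting outperforms EM. Fleisig et al. [10] found experimentally that filtering annotators can distort label distributions.

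The closest mathematical results come from social choice. Anscombe [11] observed that most voters can disagree with most majority decisions. Wagner [12,13] excluded this paradox under three-fourths majorities, and Baharav et al. [14] extended his rule to weighted issues. These results concern a fixed electorate. The thresholds below at which no label changes can be obtained from Wagner's counting argument, but that argument does not control the process after the labels start to change. Alon et al. [15] bounded the drift of committees that replace their own members, in a different model with opinions on a line.

### 1.2 Our focus and contributions

We ask how many labels can become wrong when a crowd that is competent on every task is repeatedly pruned against its own majority vote. We answer this question exactly for every competence level and every cutoff, with no restriction on the numbers of workers, tasks or rounds. The answer is the root of an equation defined by a contracting recursion. We prove the upper bound by a maximum principle and construct crowds that match it. We then derive explicit formulas and determine the worst cases of both conditions in [3]. Our results do not contradict the theorems on elimination in [3]. They show when the hypothesis of those theorems survives their repeated use.

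Section 2 gives the preliminaries. Section 3 determines the worst-case label quality, Section 4 treats the conservative and aggressive conditions, and Section 5 concludes. Two lemmas are proved in Appendix A.

## 2 Preliminaries

There are $m$ tasks with ground-truth labels $y_i\in\{0,1\}$ and a crowd $W$ of $n$ workers. Worker $w_j$ answers task $i$ correctly with probability $p_{ij}\in[0,1]$, and we write $v_{ij}=2p_{ij}-1$. The symbol $\langle\cdot\rangle$ denotes the average over $i$, and $x_+=\max\{x,0\}$. For $1/2<\xi<1$, the crowd is *$\xi$-competent* if

$$\frac1n\sum_{j=1}^n p_{ij}\geqslant\xi\quad\text{for every task } i .$$

This is the property of the crowd on which the exponential bound in [3, Theorem 3] rests. Throughout, $a=2\xi-1$.

Let $V\subseteq W$ be the set of remaining workers, and let $u_i$ be the mean of $v_{ij}$ over $V$. The inferred label $\widehat y_i$ is the majority of $N$ independent answers from workers drawn uniformly from $V$ with replacement, with ties broken at random. It is correct with probability $(1+g_N(u_i))/2$, where $g_N$ is odd and nondecreasing. Hoeffding's inequality [16] gives

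$$1-g_N(u)\leqslant 2\exp(-Nu^2/2),\qquad u\geqslant0. \tag{1}$$

We also allow $N=\infty$, with $g_\infty=\operatorname{sign}$. In this case we call $\widehat y_i$ the majority of $V$. The error rate of $V$ and the *pseudo-accuracy* of $w_j$ against $V$ are

$$\operatorname{err}(V)=\frac{1-\langle g_N(u_i)\rangle}{2},\qquad \widehat A_V(w_j)=\frac{1+\langle v_{ij}\,g_N(u_i)\rangle}{2}.$$

The latter is the probability that an independent answer $y^j$ of $w_j$ agrees with the inferred label on a random task.

For $0<\theta<1$, a *$\theta$-elimination* is a sequence $W=W_0\supsetneq W_1\supsetneq\cdots\supsetneq W_K\neq\emptyset$, with $K\geqslant0$, such that

$$\widehat A_{W_r}(w)\leqslant\theta\quad\text{for all } w\in W_r\setminus W_{r+1}.$$

Workers may be removed singly or in batches. If the pseudo-accuracies are only estimated to within $\epsilon$, the result is a $(\theta+\epsilon)$-elimination. Let $F_N(\xi,\theta)$ be the supremum of $\operatorname{err}(W_K)$ over all $m$ and $n$, all $\xi$-competent crowds and all $\theta$-eliminations.

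## 3 Theoretical analysis on label quality after elimination

### 3.1 The exact worst-case error rate

We measure time $t$ by the fraction of the original crowd that has been removed. The *margin* of task $i$ is the sum of $v_{ij}/n$ over the remaining workers. It moves at speed at most one, and its absolute value is at most $1-t$. If it starts at $a$ and vanishes at time $\tau\in[a,1]$, its absolute value at time $t\in[0,1]$ is therefore at most

$$
\begin{aligned}
H(t,\tau)&=\min\{a+t,\ |t-\tau|,\ 1-t\}\\
&=a+t-2\Big(t-\frac{\tau-a}{2}\Big)_++2(t-\tau)_+-2\Big(t-\frac{1+\tau}{2}\Big)_+ .
\end{aligned}\tag{2}
$$

Arrange the tasks along $[0,1)$ so that their vanishing times form a nondecreasing function $\tau:[0,1)\to[a,1]$. The times at which the functions $H(\cdot,\tau(s))$ begin to fall are listed by

$$
h(s)=\begin{cases}(\tau(s)-a)/2, & 0\leqslant s<1,\\ (1+\tau(s-1))/2, & 1\leqslant s<2.\end{cases}\tag{3}
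$$

This function is nonnegative and nondecreasing, and it exceeds $a$ on $[1,2)$.

Removing a worker lowers the absolute margins of the tasks on which she/he agrees with the majority. To keep the fraction of falling margins equal to $\theta$, one margin should begin to fall whenever another reaches zero. If a fraction $f\in[0,1]$ of the labels is to be reversed, this suggests the recursion

$$
\tau(s)=\begin{cases}\max\{a,\ h(s+\theta)\}, & 0\leqslant s<f,\\ 1, & f\leqslant s<1.\end{cases}\tag{4}
$$

The right-hand side of (4) maps nondecreasing functions $[0,1)\to[a,1]$ to such functions and contracts the supremum distance by a factor $1/2$. Hence (3) and (4) have a unique solution $(\tau^f,h^f)$, which can be computed by iteration. Define

$$
I(f)=\int_0^2\big(a-h^f(s)\big)_+\mathrm ds=\frac12\int_0^1\big(3a-\tau^f(s)\big)_+\mathrm ds,
$$

$$
F(\xi,\theta)=\sup\{f\in[0,1]: I(f)<\theta a\},\qquad \sup\emptyset=0. \tag{5}
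$$

By Lemma 1, $F$ is the unique root of $I(f)=\theta a$ whenever this equation has a root in $[0,1]$. Our main result is the following.

**Theorem 1.** For all $1/2<\xi<1$ and $0<\theta<1$,

$$F_\infty(\xi,\theta)=\lim_{N\to\infty}F_N(\xi,\theta)=F(\xi,\theta).$$

*Proof.* **Upper bound.** Consider any $\theta$-elimination of a $\xi$-competent crowd. Let $t_r=1-|W_r|/n$ and $T=t_K$. Let $S_i(t_r)$ be the margin of task $i$ in $W_r$, and interpolate linearly between these times. Then $S_i$ is 1-Lipschitz, $S_i(0)\geqslant a$ and $|S_i(t)|\leqslant1-t$. From Lemma 2,

$$\langle|S_i(t)|\rangle\geqslant\langle S_i(0)\rangle+(1-2\theta)t-c_N,\qquad 0\leqslant t\leqslant T,\tag{6}$$

where $c_N=\sqrt{2\pi/N}$ and $c_\infty=0$.

Fix $0\leqslant\delta<a$. Let $B=\{i:S_i(T)\leqslant\delta\}$, $f=|B|/m$ and $\gamma=c_N/2+2\delta$. We claim that

$$f=0\quad\text{or}\quad I(f)\leqslant\theta a+\gamma.\tag{7}$$

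Suppose that $f>0$. For $i\in B$, let $\tau_i'\in[a-\delta,T]$ be the first time at which $S_i=\delta$, and put $\tau_i=\max\{a,\tau_i'\}<1$. For $i\notin B$, put $\tau_i=1$. For $t\leqslant T$, each of $S_i(0)+t$, $|t-\tau_i|+2\delta$ and $1-t$ is an upper bound on $|S_i(t)|$. Hence

$$|S_i(t)|\leqslant H(t,\tau_i)+(S_i(0)-a)+2\delta .$$

With (6), we get $\langle H(t,\tau_i)\rangle\geqslant a+(1-2\theta)t-c_N-2\delta$ on $[0,T]$. Both sides are 1-Lipschitz in $t$, so this inequality holds on $[0,\min\{T+\delta,1\}]$ with $4\delta$ in place of $2\delta$. This interval contains $\tau_i$ for every $i\in B$.

Sort the tasks by $\tau_i$, set $\tau(s)=\tau_i$ on $[(i-1)/m,i/m)$, and define $h$ by (3). Then $\tau=1$ on $[f,1)$. For $s<f$ and $t=\tau(s)$, identity (2) turns the last inequality into

$$\int_0^2(t-h)_+-\int_0^s(t-\tau)\leqslant\theta t+\gamma .$$

For any $\sigma\in[s+\theta,2]$, the first integral is at least $\int_0^\sigma(t-h)$. This gives $(\sigma-s-\theta)t\leqslant\int_0^\sigma h-\int_0^s\tau+\gamma$. Because $t\geqslant a$, we obtain

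$$\int_0^s(\tau-a)\leqslant\theta a+\gamma+\int_0^\sigma(h-a).\tag{8}$$

We now compare $\tau$ with $\tau^f$. Assume that $\eta=I(f)-\theta a-\gamma>0$. The set $\{h^f<a\}$ is an initial interval. Its length $\sigma_0$ satisfies $a\sigma_0\geqslant I(f)$, so $\sigma_0>\theta$. For $s<f$, choose $\sigma=\max\{s+\theta,\sigma_0\}$. Since $(h^f-a)_+$ vanishes on $[0,\sigma_0)$, recursion (4) gives

$$\int_0^s(\tau^f-a)=\int_\theta^{s+\theta}(h^f-a)_+=\int_0^\sigma(h^f-a)_+=I(f)+\int_0^\sigma(h^f-a).\tag{9}$$

Let $D(s)=\int_0^s(\tau-\tau^f)$ and $D^*=\max_{[0,1]}D\geqslant D(0)=0$. Subtracting (9) from (8), we get

$$D(s)\leqslant-\eta+\int_0^\sigma(h-h^f).$$

By (3), the last integral equals $D(\sigma)/2$ if $\sigma\leqslant1$ and $(D(1)+D(\sigma-1))/2$ otherwise. In both cases it is at most $D^*$. Thus $D\leqslant D^*-\eta$ on $[0,f)$. Since $D$ is continuous and is constant on $[f,1]$, it follows that $D^*\leqslant D^*-\eta$. This contradiction proves (7).

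If $N=\infty$, take $\delta=0$. Then $\operatorname{err}(W_K)\leqslant f$, and $f\leqslant F$ by (7) and Lemma 1.

If $N$ is finite and large, take $\delta=N^{-1/4}$. Every $i\notin B$ has $u_i=S_i(T)/(1-T)>\delta$, so (1) gives $\operatorname{err}(W_K)\leqslant f+\exp(-\sqrt N/2)$. For any $f_1\in(F,1]$, we have $I(f_1)>\theta a$. Since $\gamma\to0$, (7) forces $f<f_1$ for all large $N$, uniformly over crowds and eliminations. Hence $\limsup_N F_N\leqslant F$.

**Lower bound.** There is nothing to prove if $F=0$. Otherwise take any $f_0\in(0,1]$ with $I(f_0)<\theta a$. Choose a large $m$ such that $\theta m$ is not an integer, and put

$$f=\lceil f_0m\rceil/m,\qquad d=\lfloor\theta m\rfloor\geqslant1,\qquad\theta'=d/m .$$

Then $\theta'<\theta<\theta'+1/m$. In the rest of the proof, $\tau^f$, $h^f$ and $I$ are formed with $\theta'$ in place of $\theta$. By the continuity in Lemma 1, $I(f)<\theta'a$ when $m$ is large.

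The recursion preserves functions that are constant on the cells $[(i-1)/m,i/m)$. Thus $\tau^f$ and $h^f$ have cell values $\tau_1\leqslant\cdots\leqslant\tau_m$ and $h_1\leqslant\cdots\leqslant h_{2m}$, with $\tau_i=\max\{a,h_{i+d}\}$ for $i\leqslant fm$. Let $t_1<\cdots<t_K$ be the distinct values among $\tau_1,\ldots,\tau_{fm}$. They are less than one by Lemma 1. Put $t_0=0$, $t_{K+1}=1$ and $m_r=\#\{i:\tau_i\leqslant t_r\}$, so that $m_0=0$ and $m_K=fm$.

Let $\Phi(t)=\langle H(t,\tau_i)\rangle$. By (2), except at finitely many points,

$$\Phi'(t)=1-\frac2m\big(\#\{l:h_l<t\}-\#\{i:\tau_i<t\}\big).$$

For $1\leqslant r<K$, we have $t_{r+1}>a$, and therefore

$$h_{m_r+d}\leqslant t_r,\qquad h_{m_r+d+1}=t_{r+1}.\tag{10}$$

Hence $\Phi'=1-2\theta'$ on $(t_r,t_{r+1})$. For the first interval there are two cases. If $t_1>a$, then $t_1=h_{d+1}$, so $\Phi'\geqslant1-2\theta'$ on $(0,t_1)$. If $t_1=a$, then $\Phi(a)-\Phi(0)=a-2I(f)>(1-2\theta')a$. In all cases,

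$$\Phi(t_{r+1})-\Phi(t_r)\geqslant(1-2\theta')(t_{r+1}-t_r),\qquad0\leqslant r<K.\tag{11}$$

We now build the crowd. The function $Z_i(t)=\operatorname{sign}(\tau_i-t)H(t,\tau_i)$ is 1-Lipschitz, with $Z_i(0)=a$ and $Z_i(1)=0$. Choose rational numbers $t_r'\in(t_r,t_{r+1})$ for $1\leqslant r\leqslant K$, and put $t_0'=0$ and $t_{K+1}'=1$. For $0\leqslant r\leqslant K$, let the group $U_r$ consist of a fraction $t_{r+1}'-t_r'$ of the workers, all with

$$v_{ij}=\frac{Z_i(t_r')-Z_i(t_{r+1}')}{t_{r+1}'-t_r'}\in[-1,1].$$

The margins of $W_r=U_r\cup\cdots\cup U_K$ are $Z_i(t_r')$. Thus $W_0$ is $\xi$-competent. The majority of $W_r$ is wrong for $i\leqslant m_r$ and correct for $i>m_r$, with no ties.

Multiplying $Z_i(t)$ by the sign of $Z_i(t_r')$ gives $H(t,\tau_i)$ for all $t\in[t_r,t_{r+1}]$. Hence, as the primed times decrease to the unprimed ones, the pseudo-accuracy of $U_r$ against $W_r$, for $r<K$ and $N=\infty$, tends to

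$$\frac12\Big(1-\frac{\Phi(t_{r+1})-\Phi(t_r)}{t_{r+1}-t_r}\Big)\leqslant\theta'<\theta$$

by (11). Fix the primed times so that all these pseudo-accuracies are below $\theta$. Then $(W_r)$ is a $\theta$-elimination with error rate $f\geqslant f_0$. The inequalities are strict and no margin is zero, so $(W_r)$ is also a $\theta$-elimination for all large $N$, with error rate tending to $f$. Letting $f_0$ approach $F$ completes the proof. ∎

Theorem 1 shows that the damage cannot be repaired by collecting more votes for each task, because it is the majority of the whole remaining crowd that has become wrong.

### 3.2 Explicit formulas

Let $\ell$ be the piecewise linear interpolation of $\log_2$ at the powers of two, that is, $\ell(x)=j-1+x/2^j$ for $2^j\leqslant x\leqslant2^{j+1}$.

**Corollary 1.** The function $F=F(\xi,\theta)$ has the following properties.

(i) If $\xi\leqslant2/3$, then

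$$\min\{F,\ 1-\theta\}=\min\Big\{\theta\,\ell\Big(\frac{\xi}{2\xi-1}\Big),\ 1-\theta\Big\}.$$

(ii) If $\xi\geqslant2/3$, then

$$F=\sup\Big\{f\in[0,1]:\int_0^f2^{-\lfloor s/(1-\theta)\rfloor}\mathrm ds<1-\frac{(1-\theta)(2\xi-1)}{1-\xi}\Big\}.$$

(iii) $F=0$ if and only if $\xi\geqslant\frac{2-\theta}{3-2\theta}$.

(iv) If $\theta=1/q$ for an integer $q\geqslant2$, then $F=1$ if and only if $\xi\leqslant\frac{2^q-1}{2^{q+1}-3}$.

*Proof.* (i) Let $R=\xi/(2\xi-1)=(1+a)/(2a)$, and choose $j\geqslant1$ with $2^j\leqslant R<2^{j+1}$. For $s<f\leqslant1-\theta$, recursion (4) reads $\tau^f(s)+a=\max\{2a,(\tau^f(s+\theta)+a)/2\}$. Hence

$$\tau^f(s)+a=2a\max\{1,R2^{-k}\},\qquad k=\lceil(f-s)/\theta\rceil .$$

The integrand $\frac12(3a-\tau^f)_+$ is $0$ if $k<j$ or $s\geqslant f$, is $a(2-R2^{-j})$ if $k=j$, and is $a$ if $k>j$. Thus $I(f)<\theta a$ for $f<j\theta$, while for $f\geqslant j\theta$,

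$$I(f)/a=\theta(2-R2^{-j})+f-j\theta .$$

So for $f\leqslant1-\theta$, we have $I(f)<\theta a$ exactly when $f<\theta\ell(R)$.

(ii) Now $a\geqslant1/3$, so $h^f\leqslant a$ on $[0,1)$. Recursion (4) gives $1-\tau^f(s)=(1-a)2^{-\lfloor s/(1-\theta)\rfloor}$ for $s<f$. Since $3a\geqslant\tau^f$, we get

$$2I(f)=3a-1+(1-a)\int_0^f2^{-\lfloor s/(1-\theta)\rfloor}\mathrm ds .$$

Substituting this into (5) proves (ii). Statement (iii) follows from (i) and (ii).

(iv) By Lemma 1, $F=1$ if and only if $I(1)\leqslant\theta a$. Take $f=1$, and let $z_k$ be the value of $\tau^f+a$ on $[k/q,(k+1)/q)$. Then

$$z_k=\max\{2a,z_{k+1}/2\}\quad(0\leqslant k\leqslant q-2),\qquad z_{q-1}=(1+a+z_0)/2,$$

and $2I(1)=\theta\sum_k(4a-z_k)_+$. If $a\leqslant1/(2^{q+1}-3)$, the solution is $z_k=2^k(1+a)/(2^q-1)$. Here $z_0\geqslant2a$ and $z_1\geqslant4a$, so $I(1)\leqslant\theta a$. Otherwise the solution is $z_k=\max\{2a,2^{k-q}(1+3a)\}$. Here $z_0=2a$ and $z_1<4a$, so $I(1)>\theta a$. ∎

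Corollary 1 isolates the cost of using inferred labels. Suppose that every removed worker had *true* accuracy at most $\theta$. A majority label can then be lost only on a task where the removed workers have mean accuracy above $1/2$. By Markov's inequality, such tasks form a fraction less than $2\theta$, however close $\xi$ is to $1/2$. With inferred labels, each halving of $2\xi-1$ costs about a further fraction $\theta$ of the labels. For instance, $F(0.51,0.1)\approx0.459$. Since $F_\infty$ is nondecreasing in $\theta$, statement (iv) shows that no positive cutoff rules out a complete reversal for all $\xi>1/2$.

For the cutoff $1/2$, which corresponds to the low-quality workers of [3], the whole curve is explicit.

**Corollary 2.** We have

$$
F\Big(\xi,\frac12\Big)=\begin{cases}
1, & 1/2<\xi\leqslant3/5,\\[2pt]
\dfrac{1-\xi}{4\xi-2}, & 3/5\leqslant\xi\leqslant2/3,\\[8pt]
\dfrac{3-4\xi}{2-2\xi}, & 2/3\leqslant\xi\leqslant3/4,\\[8pt]
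0, & 3/4\leqslant\xi<1.
\end{cases}
$$

*Proof.* Only the second case is not covered by Corollary 1. Let $1/5\leqslant a\leqslant1/3$ and $f\geqslant1/2$. Substitution into (4) shows that $\tau^f$ takes the values $a$, $\frac{1-a}2$, $\frac{1+a}2$ and $1$ on $[0,f-\frac12)$, $[f-\frac12,\frac12)$, $[\frac12,f)$ and $[f,1)$, respectively. Hence $2I(f)=af+(5a-1)/4$, which equals $a$ at $f=(1-a)/(4a)\in[\frac12,1]$. ∎

### 3.3 Eliminating all workers below the cutoff

In Theorem 1, the order of the removals is also chosen in the worst way. We now consider the *exhaustive* procedure, which removes all workers of pseudo-accuracy at most $\theta$ in every round and stops when there are none.

**Theorem 2.** Let $0<f_0<\min\{F(\xi,\theta),1-\theta\}$. There is a $\xi$-competent crowd on which, for $N=\infty$ and for all large $N$, the exhaustive procedure stops at a crowd whose majority is wrong on at least a fraction $f_0$ of the tasks.

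*Proof.* Use the crowd from the lower bound of Theorem 1, with $m$ so large that $f<1-\theta$. Then $m_K+d<m$. We already know that $U_r$ is below the cutoff against $W_r$ for $r<K$. It remains to show that $U_r$ is above the cutoff against $W_p$ for $p<r$, and that $U_K$ is above it against $W_K$. As before, it suffices to prove strict inequalities for $N=\infty$ in the limit where the primed times decrease to the unprimed ones.

Let $1\leqslant r<K$. By (10), the slope of $Z_i$ on $(t_r,t_{r+1})$ is $-1$ for $i\leqslant m_r+d$ and $+1$ otherwise. In the limit, $U_r$ is therefore correct on the first $m_r+d$ tasks and wrong on the others. The majority of $W_p$ is wrong on exactly the first $m_p$ tasks. For $p<r$, their agreement is

$$\frac{m_r+d-m_p}{m}\geqslant\theta'+\frac1m>\theta .$$

Finally, $t_K\geqslant h_{m_K+d}=(1-a)/2$. So for $i>m_K$, we have $Z_i(t)=1-t$ on $[t_K,1]$, and $U_K$ is always correct on these tasks. Their labels never change. The pseudo-accuracy of $U_K$ is thus at least $1-f>\theta$ in every round. ∎

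Theorem 2 shows that the exhaustive procedure has exactly the same worst case whenever $F\leqslant1-\theta$. In particular, the logarithmic law does not depend on a badly chosen order of removal.

## 4 The conservative and aggressive conditions

In our notation, the population values of the pseudo-sensitivity and pseudo-specificity of [3] are

$$\widehat\alpha(w_j)=P(y^j=1\mid\widehat y=1),\qquad\widehat\beta(w_j)=P(y^j=0\mid\widehat y=0).$$

If a conditioning event has probability zero, we set the corresponding value equal to $\widehat A(w_j)$. The cutoffs in [3, Theorems 5 and 6], computed for the original crowd, tend to $1/2$ as the numbers of votes and of completed tasks grow. We therefore take $N=\infty$ and study two rules. In every round, the *conservative rule* removes all workers with $\widehat\alpha\leqslant1/2$ and $\widehat\beta\leqslant1/2$. The *aggressive rule* removes all workers with $\widehat\alpha\leqslant1/2$ or $\widehat\beta\leqslant1/2$. Each rule stops when it removes nobody.

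**Theorem 3.** The supremum of the final error rate of the conservative rule over $\xi$-competent crowds is $F(\xi,1/2)$.

*Proof.* The pseudo-accuracy is a convex combination of $\widehat\alpha$ and $\widehat\beta$, so every removed worker has $\widehat A\leqslant1/2$. By Lemma 2, the mean pseudo-accuracy $(1+\langle|u_i|\rangle)/2$ of the current crowd stays above $1/2$, so the crowd never becomes empty. The rule is thus a $1/2$-elimination, and Theorem 1 gives the upper bound.

If $\xi\geqslant2/3$, then $F\leqslant1/2$. Take the crowds of Theorem 2 and replace each task by one positive and one negative copy. Then $\widehat\alpha=\widehat\beta=\widehat A$ in every round, and the lower bound follows.

Let $\xi<2/3$, and take a rational $f$ with $1/2<f<F(\xi,1/2)$. By Corollary 2, there is a rational $c$ with $\max\{a,1/5\}<c<1/3$ and $f<(1-c)/(4c)$. Put $b=(1-c)/2$. Then $c<b<2c$ and $cf<b/2$, so there is a rational $\lambda$ with

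$$\frac{c(2f-1)}{b}<\lambda<\frac12-\frac{c(1-f)}{b}.\tag{12}$$

In particular, $f-1/2<\lambda<1/2$. Take three types of tasks in proportions $f-\lambda$, $\lambda$ and $1-f$, each containing equally many positive and negative tasks. For a small rational $\delta>0$, take three groups of workers with the following probabilities of a correct answer.

| Group | Relative size | Type I | Type II | Type III |
|---|---|---|---|---|
| $U_0$ | $c$ | $1$ | $1-b/(2c)$ | $0$ |
| $U_1$ | $b$ | $1$ | $1$ | $c/b$ |
| $U_2$ | $b+\delta$ | $0$ | $(1-\delta)/2$ on average | $1$ |

On type II, one half of $U_2$ is correct with probability $1-\delta$ on positive tasks and $0$ on negative tasks. The other half has these two probabilities interchanged. As $\delta\to0$, the mean accuracy on every task tends to $b+c=(1+c)/2>\xi$. So the crowd is $\xi$-competent for small $\delta$.

The majority of the whole crowd is correct everywhere. The majority of $U_1\cup U_2$ is wrong exactly on type I, and that of $U_2$ is wrong exactly on types I and II. Against each of these three labelings, the first half of $U_2$ has $\widehat\alpha\geqslant(1-\delta)\lambda+1-f>1/2$ for small $\delta$. The second half satisfies the same bound on $\widehat\beta$. Thus no worker of $U_2$ is removed.

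For $U_0$ and $U_1$, we have $\widehat\alpha=\widehat\beta=\widehat A$. In the first round, this value is $f-\lambda b/(2c)<1/2$ for $U_0$ by (12), and it is at least $f$ for $U_1$. So exactly $U_0$ is removed. In the second round, the value for $U_1$ is $\lambda+(1-f)c/b<1/2$, again by (12). The rule removes $U_1$ and stops with error rate $f$. ∎

Theorem 3 shows that the conservative rule can reverse almost every label when $\xi\leqslant3/5$. In the construction, the first round removes only low-quality workers, as guaranteed in [3]. The second round removes the most accurate workers in the crowd.

**Theorem 4.** The supremum of the final error rate of the aggressive rule over $\xi$-competent crowds is $0$ if $\xi\geqslant5/6$ and $1$ if $\xi<5/6$.

*Proof.* Let $\xi\geqslant5/6$. The initial labels are correct, so $\widehat\alpha$ and $\widehat\beta$ are true accuracies on the corresponding classes. By Markov's inequality, each of the two conditions holds for at most $n/3$ workers. Hence at least $n/3$ workers remain.

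On every task, $\sum_j(1-p_{ij})\leqslant n/6$. If more than $n/3$ workers remain, their majority is therefore correct without ties. If exactly $n/3$ remain, both applications of Markov's inequality are tight, and the remaining workers are perfect. In either case the labels do not change and the rule stops.

Let $\xi<5/6$. Choose a rational $\rho\in(1/2,2/3)$ with $\rho/3<1-\xi$, and then $K\geqslant2$ with $(\rho+\rho^K)/3\leqslant1-\xi$. Split the crowd into three equal parts $A$, $B$ and $C_1$. Choose nested sets $C_1\supset\cdots\supset C_K$ with $|C_{k+1}|=\rho|C_k|$. For a large $M$ that makes the sizes integral, take the following tasks. All answers not mentioned are correct.

- $X_0$ is one positive task, on which $A$ is wrong with probability $\rho$.
- For $1\leqslant k<K$, $X_k$ consists of $2^k$ negative tasks, on which $C_{k+1}$ is always wrong.
- $Y$ consists of $(2-2\rho)M$ negative tasks, on which $B$ and $C_K$ are wrong with probability $\rho$.
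- $Y'$ consists of $(2\rho-1)M$ negative tasks, on which $B$ is wrong with probability $\rho$.

The mean error probability on each task is at most $(\rho+\rho^K)/3$, so the crowd is $\xi$-competent.

In the first round, $A$ has $\widehat\alpha=1-\rho$, and $B$ has $\widehat\beta\to1-\rho$ as $M\to\infty$. Every worker in $C_1$ has $\widehat\alpha=1$. As long as $Y\cup Y'$ is labeled $0$, every worker in $C_1$ also has $\widehat\beta\geqslant1-2\rho(1-\rho)-o(1)>1/2$. Thus the first round leaves $C_1$.

Suppose that the current crowd is $C_k$ with $k<K$. Because $\rho^2<1/2<\rho$, the tasks labeled $1$ are exactly $X_0\cup\cdots\cup X_k$. The workers in $C_{k+1}$ answer $1$ on all of them. The workers in $C_k\setminus C_{k+1}$ answer $0$ on $X_k$, and so have $\widehat\alpha=(2^k-1)/(2^{k+1}-1)<1/2$. The next crowd is therefore $C_{k+1}$.

The crowd $C_K$ labels every task outside $Y'$ as $1$. Its workers have $\widehat\alpha\geqslant\rho$ and $\widehat\beta=1$, so the rule stops. The error rate tends to $2-2\rho$ as $M\to\infty$, and $\rho$ can be arbitrarily close to $1/2$. ∎

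Theorem 4 shows that the aggressive rule has no intermediate regime. When the positive class is rare, a few wrong labels dominate the pseudo-sensitivity and can steer the elimination toward an arbitrarily small group. The constructions for Theorems 3 and 4 use only strict inequalities, so each of them also works for all large $N$ and all cutoffs sufficiently close to $1/2$.

## 5 Conclusion

We have determined the worst-case error rate of majority voting after any number of rounds of elimination against the inferred labels. For the cutoff $1/2$, competence $3/4$ is exactly what protects every label, and below competence $3/5$ all labels can be lost. A smaller cutoff reduces the damage, but the feedback still costs a logarithmic factor that is absent when ground-truth labels are used. The conservative condition has the same worst case as the cutoff $1/2$, while the aggressive condition gives no guarantee below competence $5/6$.

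These are worst-case results, and they do not say how often real crowds behave in this way. We have not determined the worst case of the exhaustive procedure when $F>1-\theta$, or that of the aggressive rule for balanced classes. It would also be interesting to replace uniform competence by the Tsybakov condition used in [3].

## Appendix A

**Lemma 1.** We have $\tau^f<1$ on $[0,f)$. The function $I$ is jointly continuous in $(f,\theta)$ and nondecreasing in $f$. Moreover, $I(f)<\theta a$ for $f<F$, and $I(f)>\theta a$ for $f>F$.

*Proof.* Let $s<f$. If $s<1-\theta$, then $\tau^f(s)\leqslant\max\{a,(1-a)/2\}<1$. Otherwise $\tau^f(s)=(1+\tau^f(s-(1-\theta)))/2$. The first assertion follows by induction on $\lfloor s/(1-\theta)\rfloor$.

Iterate (4) $k$ times, starting from the constant function $1$. The result is within $2^{-k}$ of $\tau^f$. Its value at $s$ is determined by comparing the points $s+j\theta \bmod 1$, $0\leqslant j<k$, with $f$ and $1-\theta$. At any given $(f,\theta)$, this value is therefore locally constant in the parameters for all but finitely many $s$. Dominated convergence and the uniform error bound $2^{-k}$ give the continuity of $I$.

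The right-hand side of (4) is nondecreasing in $\tau$ and nonincreasing in $f$. Hence $\tau^f$ is nonincreasing in $f$, and $I$ is nondecreasing. With (5), this gives $I(f)<\theta a$ for $f<F$.

Suppose that $f>F$ and $I(f)\leqslant\theta a$, and take $f'\in(F,f)$. Then $I(f')=I(f)=\theta a$. Since $h^{f'}\geqslant h^f$, we must have

$$(a-h^{f'})_+=(a-h^f)_+\quad\text{almost everywhere}.\tag{A1}$$

The function $(a-h^f)_+$ is nonincreasing, is at most $a$, and has integral $\theta a$. It is therefore positive on $[0,\theta)$. By (A1), the difference $\Delta=\tau^{f'}-\tau^f$ vanishes almost everywhere on $[0,\theta)$.

Because $\max\{a,h\}=h+(a-h)_+$, (4) and (A1) give $\Delta(s+\theta)=2\Delta(s)$ for almost every $s<\min\{f',1-\theta\}$. Thus $\Delta=0$ almost everywhere on $[0,\min\{f'+\theta,1\})$. But $\Delta=1-\tau^f>0$ on $[f',f)$, which is a contradiction. ∎

**Lemma 2.** The interpolated margins of every $\theta$-elimination of a $\xi$-competent crowd satisfy (6).

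*Proof.* Let $G(u)=\int_0^ug_N$. This function is convex, $g_N(u)$ is a subgradient at $u$, and $ug_N(u)\geqslant G(u)$. Integrating (1) gives $|u|-c_N\leqslant G(u)\leqslant|u|$. Define

$$\Psi_i(t)=(1-t)\,G\Big(\frac{S_i(t)}{1-t}\Big).$$

Fix $t\in[t_r,t_{r+1}]$. Let $u_i=S_i(t_r)/(1-t_r)$, and let $\bar v_i$ be the mean of $v_{ij}$ over $W_r\setminus W_{r+1}$. Then $S_i(t)-(1-t)u_i=(t-t_r)(u_i-\bar v_i)$. By convexity,

$$
\begin{aligned}
\Psi_i(t)&\geqslant(1-t)G(u_i)+(t-t_r)(u_i-\bar v_i)g_N(u_i)\\
&\geqslant\Psi_i(t_r)-(t-t_r)\bar v_i\,g_N(u_i).
\end{aligned}
$$

Every removed worker has pseudo-accuracy at most $\theta$, so $\langle\bar v_i\,g_N(u_i)\rangle\leqslant2\theta-1$. Averaging over the tasks and summing over the rounds, we obtain $\langle\Psi_i(t)\rangle\geqslant\langle\Psi_i(0)\rangle+(1-2\theta)t$. Since $|S_i(t)|\geqslant\Psi_i(t)$ and $\Psi_i(0)\geqslant S_i(0)-c_N$, inequality (6) follows. ∎
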